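\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{result}{Proposition}
\numberwithin{equation}{section}
\newcommand{\tdiff}{\tilde t^{\,\mathrm{diff}}}
\newcommand{\tpc}{\hat t^{\,\mathrm{pc}}}
\newcommand{\tepc}{\hat t^{\,\mathrm{epc}}}
\newcommand{\bpc}{\hat\beta^{\mathrm{pc}}}
\newcommand{\bepc}{\hat\beta^{\mathrm{epc}}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Asymptotic Expansion of Estimators\\[2pt]
Calibrated on True or Estimated Principal Components}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\small
\noindent{\it Abstract:}
Calibration on principal components keeps survey weights stable when there are many
auxiliary variables. Cardot, Goga and Shehzad proved that the resulting estimator of a
total is asymptotically equivalent to a generalized difference estimator, whether the
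components are known or estimated, while the numbers $p$ of variables and $r$ of
components grow with the sample size $n$. We obtain both results from one elementary
argument in which no eigenvector has to be approximated. The estimated regression
coefficient is written exactly in terms of the truncated inverse of a single matrix, and
a scalar inequality shows that truncated inversion is Lipschitz in the Frobenius norm.
Only the gap that follows the $r$th eigenvalue is used. As a complement, a change in one
step reduces the remainder for estimated components from $(pr)^{3/2}/n$ to $pr/n$.

\medskip
\noindent{\it Key words and phrases:} calibration; eigengap; generalized difference
estimator; survey sampling; truncated inverse.
\end{quotation}

\section{Introduction}

The calibration method of Deville and S\"arndal (1992) adjusts the design weights of a
survey so that they reproduce known auxiliary totals. Its usual justification is a
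linearization. Up to a negligible term, the calibrated estimator is a generalized
difference estimator, whose error is the Horvitz-Thompson error of a fixed residual
variable.

This approximation deteriorates as constraints are added. Cardot, Goga and Shehzad (2017),
referred to below as CGS, proposed to calibrate on the first $r$ principal components of
the $p$ auxiliary variables. Their main theoretical results, Propositions 1 and 2 of their
paper, give the linearization for diverging $p$ and $r$, first with the population
components and then with components computed from the sample. High-dimensional regression
and calibration estimators have since been studied by Ta {\it et al.} (2020), Chauvet and
Goga (2022) and Dagdoug, Goga and Haziza (2023), who obtain a remainder of order $p/n$ for
the ridge estimator. For estimated components, we know of no proof other than the original
one.

That proof works in the coordinates of the estimated eigenvectors. It aligns their signs
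and bounds the error of each of them by a perturbation lemma of Bosq (2000), which requires
all the leading eigenvalues to be separated. It then controls in turn the Gram matrix of
the estimated components, its inverse, their cross-moments with the study variable, the
regression coefficient, and the change back to the original coordinates. Known components
are treated by a separate argument.

We show here that these steps can be replaced by one identity and one inequality. The
identity says that the population and sample regression coefficients are values of the same
function, a truncated inverse applied to a vector. The inequality says that the truncated
inverse is Lipschitz. Known components then need no argument of their own, since they are
the special case $p=r$. The only perturbation result that we quote is Weyl's inequality for
eigenvalues.

The matrix tools are classical. Lipschitz functions of normal operators are Lipschitz in the
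Frobenius norm (Kittaneh, 1985; see also Wihler, 2009), and we prove the case that we need
by the usual computation in two eigenbases. The principle that a leading eigenspace is
governed by a single gap is that of Davis and Kahan (1970); see Yu, Wang and Samworth (2015)
and Rei\ss{} and Wahl (2020) for its statistical use. As in CGS, we bound Horvitz-Thompson
variances in the manner of Breidt and Opsomer (2000), and we write the remainder as a
product of two estimation errors. Our contribution is the reduction of the calibration
problem to the Lipschitz bound, together with the better rates for estimated components.

Section 2 defines the estimators. Section 3 gives the assumptions, the two results of CGS
and the statement from which we derive them, followed by a sharper version. Section 4
contains some final comments, and complete proofs are in the Appendix.

\section{Calibration on True and Estimated Principal Components}

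A sample $s$ of fixed size $n$ is selected from $U=\{1,\ldots,N\}$, with inclusion
probabilities $\pi_k$ and $\pi_{k\ell}$ and design weights $d_k=1/\pi_k$. The target is
$t_y=\sum_{k\in U}y_k$, and $\hat t_{yd}=\sum_{k\in s}d_ky_k$ is its Horvitz-Thompson
estimator. As in CGS, the auxiliary vectors $x_k\in\mathbb R^p$ satisfy
$\sum_{k\in U}x_k=0$. Put $\hat N=\sum_{k\in s}d_k$ and
\begin{gather*}
\Gamma=\frac1N\sum_{k\in U}x_kx_k^T,\qquad b=\frac1N\sum_{k\in U}x_ky_k,\\
S=\frac1N\sum_{k\in s}d_kx_kx_k^T,\qquad \hat b=\frac1N\sum_{k\in s}d_kx_ky_k,\qquad
m=\frac1N\sum_{k\in s}d_kx_k .
\end{gather*}

\noindent\textbf{True Components}

Let $\lambda_1\ge\cdots\ge\lambda_p\ge0$ be the eigenvalues of $\Gamma$, with orthonormal
eigenvectors $v_1,\ldots,v_p$. Eigenvalues of index larger than $p$ are taken to be zero,
for every matrix. For $1\le r\le p$, let $G=(v_1,\ldots,v_r)$. Chi-square calibration on
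the components $G^Tx_k$ gives
\begin{equation}\label{pc}
\tpc=\hat t_{yd}-Nm^T\bpc,\qquad \bpc=G(G^TSG)^{-1}G^T\hat b .
\end{equation}
The corresponding generalized difference estimator is
\begin{equation}\label{diff}
\tdiff=\hat t_{yd}-Nm^T\tilde\beta,\qquad \tilde\beta=G(G^T\Gamma G)^{-1}G^Tb .
\end{equation}

\noindent\textbf{Estimated Components}

If $x_k$ is recorded only in the sample, $G$ is replaced by a matrix $\hat G$ whose columns
are orthonormal eigenvectors for the $r$ largest eigenvalues of the weighted covariance
matrix
\[
\hat\Gamma=\frac1{\hat N}\sum_{k\in s}d_k(x_k-\bar x)(x_k-\bar x)^T,\qquad
\bar x=\frac N{\hat N}\,m .
\]
Ties may be broken in any way. Calibration on $\hat G^Tx_k$ gives
\begin{equation}\label{epc}
\tepc=\hat t_{yd}-Nm^T\bepc,\qquad \bepc=\hat G(\hat G^TS\hat G)^{-1}\hat G^T\hat b .
\end{equation}
The proofs show that the inverses in \eqref{pc} and \eqref{epc} exist with probability
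tending to one. On the remaining samples the estimators may be defined arbitrarily.

\section{Asymptotic Properties of the Two Calibration Estimators}

Limits are taken along a sequence of populations and designs with $N\to\infty$, in the
sense of Isaki and Fuller (1982). The integers $n$, $p$ and $r$ may depend on $N$, and the
sample is the only source of randomness. The assumptions are those of CGS. All their
constants are positive and free of $N$.

\begin{itemize}
\item[(A1)] $n/N$ has a limit in $(0,1)$.
\item[(A2)] $\min_k\pi_k>\delta$ and $\max_{k\ne\ell}|\pi_{k\ell}-\pi_k\pi_\ell|=O(1/n)$.
\item[(A3)] $N^{-1}\sum_{k\in U}y_k^4\le C_y$.
\item[(A4)] $\lambda_1\le C_\lambda$.
\item[(A5)] $\lambda_r\ge c$ for all large $N$.
\item[(A6)] $N^{-1}\sum_{k\in U}(x_k^Tv)^4\le C_4$ for every unit vector $v\in\mathbb R^p$.
\item[(A7)] $\lambda_j-\lambda_{j+1}\ge c_\lambda/r$ for $j=1,\ldots,r+1$.
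\end{itemize}

In the arXiv version of CGS, the lower bound in (A7) is printed as $c_\lambda r$. Together
with (A4) this would force $r$ to be bounded, and their proof uses only $c_\lambda/r$. We
adopt the weaker condition, so both readings are covered. The results to be proved are the
following.

\begin{result}[CGS]\label{p1}
Under (A1)--(A6), if $\lambda_r>\lambda_{r+1}$ and $r^3/n\to0$, then
\[
N^{-1}(\tpc-t_y)=N^{-1}(\tdiff-t_y)+O_p\Big(\frac{r^{3/2}}n\Big)
\quad\text{and}\quad N^{-1}(\tdiff-t_y)=O_p\Big(\frac1{\sqrt n}\Big).
\]
\end{result}

\begin{result}[CGS]\label{p2}
Under (A1)--(A7), if $p^3r^3/n\to0$, then
\[
N^{-1}(\tepc-t_y)=N^{-1}(\tdiff-t_y)+O_p\Big(\frac{p^{3/2}r^{3/2}}n\Big).
\]
\end{result}

Both expansions are instances of the next statement, which does not need (A7). It involves
only the gap
\[
g=\lambda_r-\lambda_{r+1},
\]
which equals $\lambda_p$ when $r=p$.

\begin{result}\label{p3}
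Under (A1)--(A6), if $g>0$ and $p/(g\sqrt n)\to0$, then
\[
N^{-1}(\tepc-\tdiff)=O_p\Big(\frac{p^{3/2}}{gn}\Big).
\]
\end{result}

A further factor $\sqrt p$ can be saved under the same hypotheses. This refinement plays no
part in the proofs of Propositions \ref{p1}--\ref{p3}.

\begin{result}\label{p4}
Under the hypotheses of Proposition \ref{p3},
\[
N^{-1}(\tepc-\tdiff)=O_p\Big(\frac{p}{gn}\Big)=o_p\Big(\frac1{\sqrt n}\Big).
\]
In particular, Proposition \ref{p1} holds with remainder $O_p(r/n)$ as soon as
$r^2/n\to0$, and Proposition \ref{p2} holds with remainder $O_p(pr/n)$ as soon as
$p^2r^2/n\to0$.
\end{result}

\section{Discussion and concluding remarks}

Calibration weights depend on the space spanned by the retained components and not on a
basis of that space. A proof that respects this invariance is shorter, and it allows ties
among the first $r$ eigenvalues. Individual eigenvectors are not identifiable in that case,
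so they could not be approximated one at a time.

CGS expected that their growth conditions could be weakened, and suggested that this would
take exponential inequalities for Horvitz-Thompson estimators. Proposition \ref{p4} replaces
their cubes by squares using only inclusion probabilities of the first two orders. We do not
study whether these conditions are optimal, nor the effect of choosing $r$ from the data.

\section*{References}
\begin{description}\small
\item Bhatia, R. (1997). {\em Matrix Analysis}. Springer, New York.

\item Bosq, D. (2000). {\em Linear Processes in Function Spaces}. Lecture Notes in
Statistics 149. Springer, New York.

\item Breidt, F.J. and Opsomer, J.D. (2000). Local polynomial regression estimators in
survey sampling. {\em Ann. Statist.}, {\bf 28}, 1026--1053.

\item Cardot, H., Goga, C. and Shehzad, M.-A. (2017). Calibration and partial calibration on
principal components when the number of auxiliary variables is large.
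{\em Statistica Sinica}, {\bf 27}, 243--260. arXiv:1406.7686.

\item Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models.
{\em Probab. Theory Related Fields}, {\bf 138}, 325--361.

\item Chauvet, G. and Goga, C. (2022). Asymptotic efficiency of the calibration estimator in
a high-dimensional data setting. {\em J. Statist. Plann. Inference}, {\bf 217}, 177--187.

\item Dagdoug, M., Goga, C. and Haziza, D. (2023). Model-assisted estimation in
high-dimensional settings for survey data. {\em J. Appl. Stat.}, {\bf 50}, 761--785.
arXiv:2012.07385.

\item Davis, C. and Kahan, W.M. (1970). The rotation of eigenvectors by a perturbation. III.
{\em SIAM J. Numer. Anal.}, {\bf 7}, 1--46.

\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling.
{\em J. Amer. Statist. Assoc.}, {\bf 87}, 376--382.

\item Isaki, C.T. and Fuller, W.A. (1982). Survey design under the regression
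superpopulation model. {\em J. Amer. Statist. Assoc.}, {\bf 77}, 89--96.

\item Kato, T. (1976). {\em Perturbation Theory for Linear Operators}. Second edition.
Springer, Berlin.

\item Kittaneh, F. (1985). On Lipschitz functions of normal operators.
{\em Proc. Amer. Math. Soc.}, {\bf 94}, 416--418.

\item Rei\ss, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction
error of PCA. {\em Ann. Statist.}, {\bf 48}, 1098--1123.

\item Ta, T., Shao, J., Li, Q. and Wang, L. (2020). Generalized regression estimators with
high-dimensional covariates. {\em Statistica Sinica}, {\bf 30}, 1135--1154.

\item Tran, P. and Vishnoi, N.K. (2025). Perturbation bounds for low-rank inverse
approximations under noise. arXiv:2510.25571.

\item Wihler, T.P. (2009). On the H\"older continuity of matrix functions for normal
matrices. {\em J. Inequal. Pure Appl. Math.}, {\bf 10}(4), Article 91.

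\item Yu, Y., Wang, T. and Samworth, R.J. (2015). A useful variant of the Davis--Kahan
theorem for statisticians. {\em Biometrika}, {\bf 102}, 315--323.
\end{description}

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{P.\arabic{equation}}

We take $N$ large, write $E$ for expectation under the design, and let $C$ stand for any
constant free of $N$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the
spectral norm of a matrix, and $\|\cdot\|_F\ge\|\cdot\|$ is the Frobenius norm. Weyl's
inequality (Bhatia, 1997, Corollary III.2.6) states that the $j$th largest eigenvalues of
two real symmetric matrices $A$ and $B$ differ by at most $\|A-B\|$.

Let $A$ be positive semidefinite, with eigenvalues $a_1\ge\cdots\ge a_p$ and orthonormal
eigenvectors $u_1,\ldots,u_p$. When $a_r>a_{r+1}$, its \emph{truncated inverse} is
\[
T(A)=\sum_{i\le r}a_i^{-1}u_iu_i^T=W(W^TAW)^{-1}W^T,
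\]
where the columns of $W$ form any orthonormal basis of the span of $u_1,\ldots,u_r$. In
particular, $\tilde\beta=T(\Gamma)b$.

\subsection*{Proof of Proposition \ref{p3}}

\noindent\emph{Step 1: an exact formula for $\bepc$.}
Let $M=(N/\hat N)mm^T$, so that $S-M=(\hat N/N)\hat\Gamma$. With $P=\hat G\hat G^T$, put
\[
A=S-M+PMP,
\]
and let $a_i$, $u_i$ be as above. The positive semidefinite matrix $S-M$ is block diagonal
with respect to the range and the kernel of $P$, and the first block carries its $r$ largest
eigenvalues. The same is true of $A$, because $PMP$ is positive semidefinite and affects
only the first block. Moreover, $\hat G^TA\hat G=\hat G^TS\hat G$. Taking $W=\hat G$, we see
that whenever $a_r>a_{r+1}$ the inverse in \eqref{epc} exists and
\begin{equation}\label{exact}
\bepc=T(A)\hat b .
\end{equation}

\medskip
\noindent\emph{Step 2: sampling errors.}
Let $\alpha_k=d_k\mathbf 1_{\{k\in s\}}-1$. By (A2), $E\alpha_k^2\le C$ and
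$|E\alpha_k\alpha_\ell|\le C/n$ for $k\ne\ell$. For nonrandom elements $f_k$ of any
Euclidean space, expanding the square gives
\begin{equation}\label{ht}
E\Big\|\frac1N\sum_{k\in U}\alpha_kf_k\Big\|^2
\le\frac C{N^2}\sum_{k\in U}\|f_k\|^2+\frac Cn\Big(\frac1N\sum_{k\in U}\|f_k\|\Big)^2
\le\frac C{nN}\sum_{k\in U}\|f_k\|^2 .
\end{equation}
Since $\|x_k\|^4\le p\sum_jx_{kj}^4$, (A6) gives $N^{-1}\sum_{U}\|x_k\|^4\le C_4p^2$. Take
for $f_k$ in turn $x_k$, $x_ky_k$ and $x_kx_k^T$, the last with the Frobenius norm. By (A3)
and the Cauchy-Schwarz inequality,
\begin{equation}\label{mom}
E\|m\|^2\le\frac{Cp}n,\qquad E\|\hat b-b\|^2\le\frac{Cp}n,\qquad
E\|S-\Gamma\|_F^2\le\frac{Cp^2}n .
\end{equation}
We have $\hat N\ge n$ because $d_k\ge1$, so (A1) yields
\begin{equation}\label{AS}
\|A-S\|_F\le2\|M\|_F\le C\|m\|^2 .
\end{equation}
Hence $\|A-\Gamma\|_F=O_p(p/\sqrt n)=o_p(g)$, and the event
$\Omega=\{\|A-\Gamma\|_F\le g/4\}$ has probability tending to one. Note also that
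$\|b\|\le C$, since $\|b\|^2=N^{-1}\sum_Uy_k\,x_k^Tb\le C_y^{1/4}C_\lambda^{1/2}\|b\|$.

\medskip
\noindent\emph{Step 3: the Lipschitz bound.}
On $\Omega$, Weyl's inequality gives $|a_i-\lambda_i|\le g/4$ for all $i$. As
$g\le\lambda_r$, it follows that $a_r>a_{r+1}$ and $a_r\ge c/2$. Let $a_i^*$ and
$\lambda_i^*$ be $1/a_i$ and $1/\lambda_i$ for $i\le r$, and zero for $i>r$. Then, for all
$i,j\le p$,
\begin{equation}\label{scalar}
|a_i^*-\lambda_j^*|\le\frac4{cg}\,|a_i-\lambda_j| .
\end{equation}
Indeed, if both indices exceed $r$, the left side vanishes. If neither does, it equals
$|a_i-\lambda_j|/(a_i\lambda_j)$, and $a_i\lambda_j\ge cg/2$. If exactly one does, it is at
most $2/c$, while $|a_i-\lambda_j|\ge g/2$. Now
\[
u_i^T\{T(A)-T(\Gamma)\}v_j=(a_i^*-\lambda_j^*)\,u_i^Tv_j,\qquad
u_i^T(A-\Gamma)v_j=(a_i-\lambda_j)\,u_i^Tv_j .
\]
Since $(u_i)$ and $(v_j)$ are orthonormal bases, summing the squares over $i,j$ and using
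\eqref{scalar} gives
\begin{equation}\label{lip}
\|T(A)-T(\Gamma)\|_F\le\frac4{cg}\,\|A-\Gamma\|_F .
\end{equation}

To conclude, \eqref{exact} shows that on $\Omega$
\begin{equation}\label{dec}
N^{-1}(\tdiff-\tepc)=m^TT(A)(\hat b-b)+m^T\{T(A)-T(\Gamma)\}b .
\end{equation}
The first term is $O_p(p/n)$, by \eqref{mom} and $\|T(A)\|\le2/c$. The second is
$O_p(\sqrt{p/n})\,O_p(p/(g\sqrt n))$, by \eqref{lip} and Step 2. As $g\le C_\lambda$, both
are $O_p(p^{3/2}/(gn))$. \hfill$\square$

\subsection*{Proof of Propositions \ref{p1} and \ref{p2}}

For Proposition \ref{p1}, apply Proposition \ref{p3} to the auxiliary vectors
$z_k=G^Tx_k\in\mathbb R^r$, retaining all $r$ components. These vectors are centered, have
covariance matrix $\mathrm{diag}(\lambda_1,\ldots,\lambda_r)$, and satisfy (A6) because
$z_k^Tv=x_k^TGv$ and $\|Gv\|=\|v\|$. The dimension is now $r$ and the gap is
$\lambda_r\ge c$, so the hypotheses hold once $r^2/n\to0$. The matrix of estimated
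eigenvectors is square and orthogonal, and cancels from \eqref{epc}. Thus the estimators
\eqref{epc} and \eqref{diff} for the $z_k$ are the estimators \eqref{pc} and \eqref{diff}
for the $x_k$, and the remainder is $O_p(r^{3/2}/n)$. Next,
$\tdiff-t_y=\sum_U\alpha_ke_k$, where $e_k=y_k-x_k^T\tilde\beta$ is the population least
squares residual of $y_k$ on $z_k$. Hence $\sum_Ue_k^2\le\sum_Uy_k^2\le CN$, and \eqref{ht}
gives $N^{-1}(\tdiff-t_y)=O_p(n^{-1/2})$.

For Proposition \ref{p2}, (A7) gives $g\ge c_\lambda/r$. Therefore
$p/(g\sqrt n)\le Cpr/\sqrt n\to0$, and Proposition \ref{p3} gives a remainder
$O_p(p^{3/2}r/n)$, which is $O_p(p^{3/2}r^{3/2}/n)$. \hfill$\square$

\subsection*{Proof of Proposition \ref{p4}}

Only the second term of \eqref{dec} needs a better bound. The gain comes from letting
$A-\Gamma$ act on a nonrandom vector $v\in\mathbb R^p$. By the Cauchy-Schwarz inequality and
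(A6), $N^{-1}\sum_U\|x_k\|^2(x_k^Tv)^2\le C_4p\|v\|^2$. Apply \eqref{ht} with
$f_k=x_kx_k^Tv$, and use \eqref{AS}, \eqref{mom} and $p/n\to0$, to get
\begin{equation}\label{dir}
E\|(A-\Gamma)v\|\le C\sqrt{p/n}\,\|v\| .
\end{equation}
This extends to $v\in\mathbb C^p$ by separating real and imaginary parts.

We combine \eqref{dir} with a standard resolvent representation (Kato, 1976). Such
representations are used for principal components regression by Cardot, Mas and Sarda
(2007), and for low-rank inverses by Tran and Vishnoi (2025). Let
$\tau=(\lambda_r+\lambda_{r+1})/2\ge c/2$ and $\zeta=\tau+\mathrm it$, $t\in\mathbb R$. For
real $\lambda\neq\tau$, closing the contour to the right gives
\[
\frac1{2\pi}\int_{\mathbb R}\frac{dt}{\zeta(\lambda-\zeta)}=
\begin{cases}1/\lambda,&\lambda>\tau,\\ 0,&\lambda<\tau.\end{cases}
\]
On $\Omega$, each of $A$ and $\Gamma$ has exactly $r$ eigenvalues above $\tau$, and all
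their eigenvalues are at distance at least $g/4$ from $\tau$. Applying the formula to the
eigenvalues of both matrices and subtracting, we obtain
\[
\{T(A)-T(\Gamma)\}b=-\frac1{2\pi}\int_{\mathbb R}
(A-\zeta I)^{-1}(A-\Gamma)(\Gamma-\zeta I)^{-1}b\;\frac{dt}\zeta .
\]
On $\Omega$ both inverses have norm at most $(t^2+g^2/16)^{-1/2}$. Also $|\zeta|\ge c/2$,
$\|b\|\le C$, and the vector $(\Gamma-\zeta I)^{-1}b$ is not random. Taking expectations
under the integral and using \eqref{dir},
\[
E\big[\mathbf 1_\Omega\,\|\{T(A)-T(\Gamma)\}b\|\big]
\le C\sqrt{\frac pn}\int_{\mathbb R}\frac{dt}{t^2+g^2/16}\le\frac Cg\sqrt{\frac pn}.
\]
Since $\|m\|=O_p(\sqrt{p/n})$ and $g\le C_\lambda$, both terms of \eqref{dec} are
$O_p(p/(gn))$. This is $o_p(n^{-1/2})$ by hypothesis. The two particular cases follow from
the substitutions made in the preceding proof. \hfill$\square$

\end{document}
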